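# Sharp Growth Rates in Length and Depth for Kernels That Contain Kernel Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The string kernel networks of Lei et al. (2017) lie in the reproducing kernel Hilbert space (RKHS) of one kernel when their decay factor is fixed. We determine the norm that the best possible kernel needs once the decay is trained or gated. Consider a normalized unit of fixed order with bounded reference weights, reading at most $T$ letters from a fixed alphabet of size $d\ge2$. The least norm is $\Theta(\sqrt{\log T})$ for a learned decay and $\Theta(\sqrt{\log T}\,(\log\log T)^{d-2})$ for an unrestricted input gate. If the gate also reads the state, it is $2^{\Theta(T)}$, already for one first-order unit on two letters with weights in a suitable compact set. In contrast, every fixed smooth stack of normalized input-gated layers with bounded weights has least norm $O(1)$. For node states of tanh Weisfeiler-Lehman networks with $L$ iterations, fixed width at least five and weights in $[-2,2]$, the least norm on bounded-degree graphs is $2^{\Theta(L)}$. All lower bounds tolerate a sufficiently small constant approximation error.

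## 1 Introduction

A kernel description of a neural architecture places all of its networks in one linear function space. Lei et al. (2017) obtained such descriptions for sequences and graphs by designing recurrent modules whose states evaluate string and graph kernels against trainable reference objects.

Their experiments go beyond fixed kernels. In language modeling, perplexity improves when the decay factor is trained, and again when it is computed by a gate that reads the input, or the input and the previous state. The associated kernel then changes with the weights. The same is true of their Weisfeiler-Lehman kernel, whose relabeling function is learned.

We ask whether some other kernel, chosen before training, can describe these networks. On a finite set of inputs, membership in an RKHS is automatic, so the question concerns the norm. For a family $f=\{f_\theta\}$, the best achievable value is

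$$
\kappa(f)=\inf_{\mathcal K:\ \sup_x\mathcal K(x,x)\le1}\ \sup_\theta\|f_\theta\|_{\mathcal K}.\tag{1}
$$

Its square is the complexity term in the usual norm-based sample bounds for kernel methods.

In this paper we find how $\kappa$ grows with the sequence length $T$ and the number of graph iterations $L$. For normalized sequence modules and for Weisfeiler-Lehman networks, we show the following.

- **Input gates cost little.** One unit of any fixed order over $d\ge2$ letters has $\kappa=\Theta(\sqrt{\log T}(\log\log T)^{d-2})$. A fixed smooth deep network whose weights are bounded, apart from $p$ gate biases, has $\kappa=O((\log T)^{p/2})$, and this exponent is optimal.
- **State gates cost exponentially much.** One first-order unit with weights in a suitable compact set has $\kappa=2^{\Theta(T)}$. Up to the constant in the exponent, no kernel improves on a lookup table.
- **Learned relabeling costs exponentially much.** On bounded-degree graphs, node states of tanh networks of width five with weights in $[-2,2]$ have $\kappa=2^{\Theta(L)}$.

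The next three sections state these results and explain the constructions. Complete proofs are in the supplementary material.

## 2 From Input Gates to Kernels

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\sigma(z)=1/(1+e^{-z})$. "Smooth" means $C^\infty$. Implied constants may depend on the alphabet size, the architecture, the weight bounds and the error $\varepsilon$, but not on the growing parameter $T$ or $L$.

**Least Norm.** We view a family as a function $f(\theta,x)$. Equivalently to (1), $\kappa(f)$ is the infimum of $\sup_\theta\|\psi(\theta)\|\cdot\sup_x\|\phi(x)\|$ over Hilbert space factorizations $f(\theta,x)=\langle\psi(\theta),\phi(x)\rangle$. This is the factorization norm $\gamma_2$. To allow approximation, let

$$
\kappa_\varepsilon(f)=\inf\{\kappa(F):\ \sup_{\theta,x}|F(\theta,x)-f(\theta,x)|\le\varepsilon\}.
$$

A matrix of rank $D$ satisfies $\kappa(F)\le\sqrt D\max|F|$ (Linial et al., 2007). Our lower bounds come from finite matrices, so they also show that a fixed feature map with uniform error $\varepsilon$ needs $\Omega(\kappa_\varepsilon^2)$ features, however large the linear weights are.

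**String Kernel Units.** Let $x$ be a string of length at most $T$ over an alphabet $\Sigma$ of size $d$, with one-hot tokens. One coordinate of the normalized multiplicative module of Lei et al. computes

$$
c_j[t]=\lambda_t\,c_j[t-1]+(1-\lambda_t)\,c_{j-1}[t-1]\,w_j(x_t),\qquad 1\le j\le n,\tag{2}
$$

where $c_0\equiv1$ and $c_j[0]=0$ for $j\ge1$. The output is $f(\theta,x)=c_n[|x|]$, and the reference weights $w_j(a)$ range over $[-1,1]$. Their language models use this recurrence with $n=1$ and compare four choices of decay:

| Variant | Decay $\lambda_t$ | Trainable part |
|---|---|---|
| Fixed decay | $\lambda$ | none |
| Learned decay | $\lambda$ | $\lambda\in(0,1)$ |
| Input gate | $\sigma(u(x_t))$ | $u\in\mathbb R^\Sigma$ |
| State gate | $\sigma\big(u(x_t)+v\,\rho(c_n[t-1])\big)$ | $u\in\mathbb R^\Sigma$, $v\in\mathbb R$ |

Here $\rho$ is the activation. For fixed decay, their Theorem 1 gives $\kappa\le d^{n/2}$ after normalization.

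### 2.1 Single Unit as Random Selection

Read the string backwards and select each position independently with probability $1-\lambda_t$. When the gate does not read the state, (2) is the expected score of the first $n$ selected letters. This interpretation yields the exact order of the least norm.

**Theorem 1.** *Fix $d\ge2$ and $n\ge1$, and let $T\to\infty$.*

*(i) With a learned decay, $\kappa_\varepsilon(f)=\Theta(\sqrt{\log T})$ for each fixed $0\le\varepsilon<1$.*

*(ii) With an input gate, for each fixed $0\le\varepsilon<2^{2-d}$,*

$$
\kappa_\varepsilon(f)=\Theta\Big(\sqrt{\log T}\,(\log\log T)^{d-2}\Big).
$$

The two factors have different sources. There are $m\asymp\log T$ distinguishable time scales. Two letters can store one bit at each scale, and the decay chooses which bit to read. This costs $\sqrt m$. Each further letter can erase the memory if its count exceeds its own time scale. This is a comparison of two numbers in $[m]$ and costs a factor $\log m$. The upper bound shows that interleaving the letters and raising the order affect only the constant.

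### 2.2 Deep Networks as Smooth Functions of Their Weights

We next stack a fixed number of layers of fixed widths. The tokens $\mathbf h^{(0)}[t]$ may now be any vectors in $[-1,1]^d$. Layer $l$ applies (2) coordinatewise, with $\mathbf W^{(l,j)}\mathbf h^{(l-1)}[t]$ in place of $w_j(x_t)$ and with

$$
\lambda_t=\sigma\big(\mathbf U^{(l)}\mathbf h^{(l-1)}[t]+\mathbf b^{(l)}\big).
$$

We let $p$ of the gate biases range over $\mathbb R$ and confine all other weights to a fixed bounded box. The output $\mathbf h^{(l)}[t]$ is a fixed smooth function of the layer's states at time $t$, its input at time $t$, and the bounded weights. This covers smooth activations and highway connections. Let $f$ be one coordinate of the last output.

**Theorem 2.** *Every such architecture has $\kappa(f)=O((\log T)^{p/2})$. If $p=0$, then $\kappa(f)$ is finite on the set of all finite sequences. For each $p\ge1$, some such architecture has $\kappa_\varepsilon(f)=\Omega((\log T)^{p/2})$ for every fixed $0\le\varepsilon<1$.*

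The kernel description therefore extends to gated networks of any fixed depth, provided each gate reads only the layer below.

## 3 From State Gates to Half-Planes

A gate that reads its own state can magnify an exponentially small difference in linear time. We use this to make one unit decide on which side of a line a point lies. That task is hard for kernels even when the point is promised to lie in one of two narrow bands.

**Lemma 1.** *Index rows by $(\alpha,\beta)\in[M]\times[M^2]$ and columns by integer pairs $(y,z)$ with $y\in[M]$ and $|z|\le4M^2$. Put $\Delta=\alpha y+\beta-z$. Suppose $F\ge1$ whenever $M<\Delta\le2M$, and $F\le-1$ whenever $-2M\le\Delta<-M$. Then $\kappa(F)=\Omega(\sqrt M)$.*

Lemma 1 is a promise version of known discrepancy bounds for half-planes (Hatami et al., 2020; Ahmed et al., 2023). Our task is to realize its matrix with one scalar state, two letters and strings of length $O(\log M)$.

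**Theorem 3.** *Fix $d\ge2$, let $n=1$, and let $\rho$ be smooth with $\rho'(0)\ne0$. There are a compact set of weights for the state-gated unit, a threshold $\vartheta$ and a constant $\varepsilon_0>0$, all independent of $T$, such that the following hold on this set.*

*(i) If $F\ge1$ wherever $f\ge\vartheta+\varepsilon_0$ and $F\le-1$ wherever $f\le\vartheta-\varepsilon_0$, then $\kappa(F)\ge2^{\Omega(T)}$.*

*(ii) For each fixed $0\le\varepsilon<\varepsilon_0$, we have $\kappa_\varepsilon(f)=2^{\Theta(T)}$.*

The theorem covers the identity, tanh and logistic activations. By (i), exponential norm is needed even to reproduce the unit's confident decisions. Setting the single weight $v$ to zero returns the norm to $O(1)$, by Theorem 2. The weight bound and $\varepsilon_0$ come from a compactness argument, and we do not compute them.

In the construction, the first part of the string steers both the state and its gradient with respect to two weights to prescribed values. The state is then close to a prescribed affine function of those weights. The second part repeats a word with a repelling fixed point, which reveals the sign of that function.

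## 4 From Graph Relabeling to Half-Planes

The Weisfeiler-Lehman network of Lei et al. iterates a relabeling map with shared weights. With tanh activation and node features $\mathbf h^{(0)}_v$, the map is

$$
\mathbf h_v^{(l)}=\tanh\Big(\mathbf U_1\mathbf h_v^{(l-1)}+\mathbf U_2\sum_{u\in N(v)}\tanh\big(\mathbf V\mathbf h_u^{(l-1)}\big)\Big).\tag{3}
$$

Their Theorem 4 concerns the membership of such node states in a deep kernel space. Let $f$ be a fixed coordinate of $\mathbf h^{(L)}_v$, viewed as a function of the weights and the rooted graph $(G,v)$.

**Theorem 4.** *Fix a width $k\ge5$ and a degree bound of at least two. Let features range over $\{0,1\}^k$ and matrix entries over $[-2,2]$. There is an absolute constant $\varepsilon_1>0$ such that $\kappa_\varepsilon(f)=2^{\Theta(L)}$ for each fixed $0\le\varepsilon<\varepsilon_1$. The lower bound holds on paths.*

Thus a singly exponential norm is achievable regardless of the number of nodes, and no graph kernel avoids exponential growth.

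## 5 Related Work

**Sequence Networks.** Hazan et al. (2017) approximate all scalar decays with polylogarithmically many fixed filters. This is the closest antecedent of the upper bound in Theorem 1(i). Fermanian et al. (2021) embed continuous-time limits of recurrent networks in a signature RKHS under a smallness condition on the weights. Cirone et al. (2024) analyze selective state space models through signatures. These works construct particular feature spaces, whereas our lower bounds apply to every kernel.

Merrill et al. (2020) compare recurrent architectures through automata, and Zattra et al. (2026) prove an expressivity separation between input and state gating. Koiran and Sontag (1998) use the extraction of digits from weights to prove VC bounds that grow with length. We have not found the rates of Theorem 1(ii) or Theorem 3 in earlier work.

**Graph Networks.** Shervashidze et al. (2011) introduced Weisfeiler-Lehman kernels, and Franks et al. (2024) study the margins of these kernels and their refinements. Theorem 4 fixes the network family and optimizes over the kernel.

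**Kernels and Factorization Norms.** Zhang et al. (2016) give RKHS norm upper bounds for feedforward networks. Lower bounds against all embeddings go back to Ben-David et al. (2002), and their relation to $\gamma_2$ is developed by Linial et al. (2007). Separations such as those of Yehudai and Shamir (2019) and Kamath et al. (2020) let the input dimension and the number of weights grow. Here the token dimension and the number of weights stay fixed.

Several of our tools are borrowed. The logarithmic cost of a comparison is known (Forster et al., 2003), as is the use of its tensor powers (Matoušek et al., 2020). Factoring through a Sobolev space is classical; see Schölpple and Steinwart (2023). The covering argument for states and their gradients follows the idea of parablenders in dynamics (Berger et al., 2017).

## 6 Conclusion

We measured how far the fixed-kernel description of kernel neural networks extends. For fixed normalized architectures, input gates preserve it at polylogarithmic cost in the length. One state gate, or a small learned relabeling map, can force exponential norm. The constants in these exponents remain open, as does the rate in Theorem 1(ii) for larger errors.

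# Supplementary Material

## A Basic Properties

Direct sums and tensor products of factorizations give $\kappa(F+G)\le\kappa(F)+\kappa(G)$ and $\kappa(FG)\le\kappa(F)\kappa(G)$. Substituting a function of $\theta$ for $\theta$, or a function of $x$ for $x$, does not increase $\kappa$.

For $r\times s$ matrices, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_{\theta,x}\Psi(\theta,x)F(\theta,x)\Big|\le\kappa(F)\,\|\Psi\|_{\rm op}\sqrt{rs}.\tag{4}
$$

Finally, let $\theta$ range over a box $\mathcal D\subset\mathbb R^k$ with all sides at least $1/2$. If $F$ and its $\theta$-derivatives up to order $k$ are bounded by $D$, then

$$
\kappa(F)\le C_kD\sqrt{\operatorname{vol}\mathcal D}.\tag{5}
$$

To see this, take $\phi(x)=F(\cdot,x)$ in the Sobolev space $H^k(\mathcal D)$ and let $\psi(\theta)$ represent evaluation at $\theta$. Sobolev embedding on a subcube of side $1/2$ containing $\theta$ bounds $\|\psi(\theta)\|$ in terms of $k$ alone.

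## B Proof of Theorem 1

Throughout this section we reverse the string, so that position 1 is the most recent. Select each occurrence of a letter $a$ independently with probability $q_a=1-\lambda(a)$. For $\mathbf a\in\Sigma^n$, let $P_{\mathbf a}$ be the probability that at least $n$ positions are selected and the first $n$ spell $\mathbf a$. Unrolling (2) gives

$$
f=\sum_{\mathbf a\in\Sigma^n}P_{\mathbf a}\prod_{j=1}^nw_{n+1-j}(a_j).\tag{6}
$$

For the upper bounds it suffices to bound each $\kappa(P_{\mathbf a})$. Put $H_N=\sum_{i\le N}1/i$ and $\Lambda=\log(2+H_T)$.

### B.1 Two lemmas on binomial probabilities

Write $q=e^{-s}$ with $s\ge0$. Primes on functions, integrals and $L^p$ norms refer to $s$. Define

$$
A_k(N)=\Pr[\mathrm{Bin}(N,q)\ge k],\qquad B_k(N)=\Pr[\mathrm{Bin}(N,q)=k].
$$

For $k,N\ge1$, the probability that the $k$-th success occurs at trial $N$ is

$$
Q_k(N)=A_k(N)-A_k(N-1)=\tfrac kNB_k(N).
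$$

Differentiation gives, for $k\ge1$,

$$
A_k'=-kB_k,\qquad B_k'=(k+1)B_{k+1}-kB_k,\qquad Q_k'=k(Q_{k+1}-Q_k).\tag{7}
$$

The first identity implies $\int B_k(N)\le1/k$ and $\int Q_k(N)\le1/N$.

**Lemma 2.** *Fix $k\ge1$, and regard $s$ as the parameter and the counts as the input. Then $\kappa(B_k)=O(1)$. The family $A_k(N^+)-A_k(N^-)$, restricted to $0\le H_{N^+}-H_{N^-}\le\ell$, has $\kappa=O(\log(2+\ell))$.*

**Proof.** For a member $g$ of either family, let $\tilde g(\xi)=\int_0^\infty g(s)\cos(\xi s)\,ds$. Integration by parts gives

$$
|\tilde g(\xi)|\le\min\{\|g\|_1,\ \|g'\|_1/\xi,\ 2\|g''\|_1/\xi^2\}.
$$

By (7), $\|g'\|_1$ and $\|g''\|_1$ are $O(1)$. Also $\|g\|_1\le1$ in the first family and $\|g\|_1\le\ell$ in the second. Each family therefore has a positive envelope $E\ge|\tilde g|$ whose integral satisfies the claimed bound. The inversion formula $g(s)=\frac2\pi\int_0^\infty\tilde g(\xi)\cos(\xi s)\,d\xi$ factors the family through $\sqrt E\cos(\xi s)$ and $\tilde g/\sqrt E$. Both have squared $L^2(d\xi)$ norm at most $\int E\,d\xi$. ∎

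In particular, on counts at most $T$, both $A_k$ and $B_0=1-A_1$ have $\kappa=O(\Lambda)$.

**Lemma 3.** *Fix $k\ge1$. Let $F(\theta,x)=\sum_ip_i(s)G(\theta,y_i)$, where $s$ depends only on $\theta$ and the list $(p_i,y_i)$ depends only on $x$. Suppose $p_i=A_k(N_i^+)-A_k(N_i^-)$ for disjoint intervals $(N_i^-,N_i^+]\subset(0,T]$. Then $\kappa(F)=O(\kappa(G)\sqrt{H_T})$. If every list has at most $J$ terms, then also $\kappa(F)=O(\kappa(G)(JH_T)^{1/4})$.*

**Proof.** Factor $G=\langle\psi,\phi\rangle$ with $\|\psi\|\le1$ and $\|\phi\|\le D$. Put $g_x(s)=\sum_ip_i(s)\phi(y_i)$. Since $\sum_NQ_k(N)\le1$, disjointness and (7) give

$$
\sum_ip_i\le1,\qquad\int\sum_ip_i\le H_T,\qquad\sum_i|p_i'|\le2k,\qquad\int\sum_i|p_i'|\le V.
$$

Here we may take $V=2kH_T$, or $V=2J$ in the second case. Thus $\|g_x\|_2^2\le D^2H_T$ and $\|g_x'\|_2^2\le2kD^2V$.

Give vector-valued functions the Hilbert norm $\|g\|_*^2=\ell^{-1}\|g\|_2^2+\ell\|g'\|_2^2$, with $\ell=\sqrt{H_T/V}$. Then $\|g_x\|_*^2\le(1+2k)D^2\sqrt{H_TV}$. Moreover, $\|g(s)\|^2\le2\|g\|_2\|g'\|_2\le\|g\|_*^2$. Hence the functional $g\mapsto\langle\psi(\theta),g(s)\rangle$ has norm at most one, and it sends $g_x$ to $F(\theta,x)$. ∎

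### B.2 Upper bounds

**Learned decay.** Given that the $n$-th selection is at $t$, the earlier selections form a uniform subset of $[t-1]$. So $P_{\mathbf a}=\sum_tQ_n(t)\nu_t$, where $\nu_t\in[0,1]$ depends on $x$ but not on $q$. Lemma 3 gives $O(\sqrt{H_T})$.

For input gates, let $N_t(a)$ count the letter $a$ in the first $t$ positions. A binomial expression in $N_t(a)$ always uses $q_a$.

**Words with at least two distinct letters.** Let $k_a$ be the multiplicity of $a$ in $\mathbf a$, and let $b$ be the last letter of $\mathbf a$. Condition on the position $t$ of the $k_b$-th selected $b$ and on the numbers of other letters selected before it. The selected subsets are again uniform, so

$$
P_{\mathbf a}=\sum_{t:\,x_t=b}Q_{k_b}(N_t(b))\ \nu_t\prod_{a\ne b}B_{k_a}(N_t(a)),
$$

with $\nu_t\in[0,1]$ independent of the gates. At most $d-2$ factors have $k_a=0$. Lemmas 2 and 3 give $O(\sqrt{H_T}\Lambda^{d-2})$.

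**The word $a^n$.** Here the same argument would lose a factor $\Lambda$. Put $\alpha_t=A_n(N_t(a))$ and $S_t=\prod_{b\ne a}B_0(N_t(b))$. Conditioning on the first selected position not carrying $a$ gives

$$
P_{a^n}=\sum_t\alpha_t(S_{t-1}-S_t)+\alpha_{|x|}S_{|x|}.\tag{8}
$$

Define the increasing clock $h(t)=\sum_{b\in\Sigma}H_{N_t(b)}\le dH_T$. For $k\ge0$, the level-$k$ blocks are the maximal intervals of positions on which $\lfloor h(t)/2^k\rfloor$ is constant. The blocks of level $-1$ are single positions. These partitions are nested.

Let $t_k$ be the first position of the level-$k$ block containing $t$, and let $K$ be least with $2^K>dH_T$. Then

$$
\alpha_t=\alpha_1+\sum_{k=-1}^{K-1}(\alpha_{t_k}-\alpha_{t_{k+1}}).
$$

Substitute this into (8) and fix $k$. The difference $\alpha_{t_k}-\alpha_{t_{k+1}}$ is constant on each level-$k$ block. Since $h(t_k)-h(t_{k+1})<2^{k+1}$, Lemma 2 places it in a family with $\kappa=O(k+2)$.

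Order the letters other than $a$. On a block $(r,t]$, the remaining factors in (8) sum to

$$
S_r-S_t=\sum_{b\ne a}\big[A_1(N_t(b))-A_1(N_r(b))\big]\prod_{c<b}B_0(N_t(c))\prod_{c>b}B_0(N_r(c)),
$$

where the products omit $a$. For each $b$, apply Lemma 3 to the sum over blocks, with the bracket as $p_i$ and with $\kappa(G)=O((k+2)\Lambda^{d-2})$.

For $0\le k<K$ there are at most $2dH_T2^{-k}$ blocks, and we use the second bound of that lemma. For $k=-1$ we use the first. Level $k$ contributes

$$
O\big((k+2)\,2^{-k/4}\sqrt{H_T}\,\Lambda^{d-2}\big),
$$

which is summable over $k$. The leftover terms $\alpha_1(1-S_{|x|})+\alpha_{|x|}S_{|x|}$ have $\kappa=O(\Lambda^d)=O(\sqrt{H_T}\Lambda^{d-2})$.

### B.3 Lower bounds

Call the letters $+,-,e_1,\dots,e_{d-2}$. Set $w_n(\pm)=\pm1$, $w_n(e_l)=0$, and $w_j\equiv1$ for $j<n$. Fix a large integer $R\ge2n$ and put $m=\lfloor\frac12\log_R(T/d)\rfloor$.

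Rows are indexed by $(i,\mathbf j)\in[m]\times[m]^{d-2}$. Such a row has gates

$$
q_+=q_-=R^{1-2i},\qquad q_{e_l}=R^{-1-2j_l}.
$$

Columns are indexed by $(\mathbf z,\mathbf k)\in\{\pm1\}^m\times[m]^{d-2}$. The reversed string starts with $R^{2k_l}$ copies of $e_l$ for each $l$. It continues, for $r=1,\dots,m$, with a block of $R^{2r}$ copies of the letter $z_r$. Its length is at most $dR^{2m}\le T$.

Except with probability $1/R$, some $e_l$ is selected exactly when $k_l>j_l$. The probability of a selection in the signed blocks before block $i$ is at most $2/R$. By Chebyshev's inequality, block $i$ has fewer than $n$ selections with probability at most $4/R$. Hence (6) is within $2(d+4)/R$ of

$$
F_0=z_i\prod_l\mathbf 1[k_l\le j_l].
$$

We test against

$$
\Psi=z_i\prod_l\frac1{j_l-k_l+1/2}.
$$

The matrix $(z_i)$ has orthogonal rows and norm $2^{m/2}$. The matrix $(1/(j-k+1/2))$ has norm at most $\pi$, since it is a section of a convolution operator whose symbol has modulus $\pi$. Its positive entries sum to some $S=\Theta(m\log m)$, and its negative entries have absolute sum at most $S$. Therefore

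$$
\sum\Psi F_0=m2^mS^{d-2},\qquad\sum|\Psi|\le m2^m(2S)^{d-2}.
$$

Choose $R$ so that $\varepsilon'=\varepsilon+2(d+4)/R<2^{2-d}$. By (4), every $F$ within $\varepsilon$ of $f$ satisfies

$$
\kappa(F)\ge(1-2^{d-2}\varepsilon')\sqrt m\,\Big(\frac S{\pi m}\Big)^{d-2}.
$$

This proves (ii). The letters $+$ and $-$ share one decay, so using only those two proves (i). ∎

## C Proof of Theorem 2

Replace each free bias $b$ by a variable $s\in[0,\ln(T+1)]$, defined through $z=\sigma(-b)=(e^s-1)/T$. Including the endpoints only enlarges the family. If $a$ denotes the rest of that gate's argument, then

$$
q=1-\lambda=\frac z{z+(1-z)e^a}.\tag{9}
$$

Every derivative of $z$ in $s$ of positive order equals $z+1/T$. After enlarging the bounded sides if necessary, the parameters range over a box as in (5), of volume $O((\log T)^p)$.

We claim that every parameter derivative of every state is bounded independently of the input, $t$ and $T$. We use induction on the layer, then on $j$, then on the order of the derivative.

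Suppose the layer's inputs and their derivatives are bounded. The denominator in (9) then lies between two positive constants, so every derivative of $q_t$ is $O(q_t+1/T)$. For a gate with bounded bias, every derivative is $O(q_t)$.

Write the recurrence as $c[t]=(1-q_t)c[t-1]+q_ty_t$. By induction, $y_t$ and its derivatives are bounded. Leibniz's rule and the bounds on lower derivatives of $c$ give

$$
|\partial^\alpha c[t]|\le(1-q_t)|\partial^\alpha c[t-1]|+C(q_t+1/T).
$$

Hence $|\partial^\alpha c[t]|\le C(1+t/T)\le2C$. The smooth output map preserves such bounds, which proves the claim.

Now (5) gives $\kappa=O((\log T)^{p/2})$. If $p=0$, the term $1/T$ is absent and the same factorization serves all lengths.

For the lower bound, take tokens in $\{\pm1\}^p$. Use $p$ first-order units with $\mathbf U=0$ and free biases, each reading one coordinate, and output their product. Apply the two-letter construction of B.3 independently in each coordinate. The output is within $O(p/R)$ of the $p$-th tensor power of the sign matrix $(z_i)$. Using that power as $\Psi$ in (4) gives $\kappa_\varepsilon\ge(1-\varepsilon-O(p/R))\,m^{p/2}$. ∎

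## D Proof of Lemma 1

Let $\chi:\mathbb Z\to\{0,\pm1\}$ equal $1$ on $(M,2M]$, $-1$ on $[-2M,-M)$, and $0$ elsewhere. Put $\Psi=\chi(\alpha y+\beta-z)$. Each triple $(\alpha,\beta,y)$ has $2M$ values of $z$ in range with $\Psi\ne0$. Thus $\sum\Psi F\ge2M^5$. There are $M^3$ rows and at most $9M^3$ columns, so by (4) it suffices to prove $\|\Psi\|_{\rm op}=O(M^{3/2})$.

Extend $\beta$ and $z$ to all integers and take the Fourier transform in these coordinates. This gives

$$
\|\Psi\|_{\rm op}\le\sup_{0<|\xi|\le\pi}|\hat\chi(\xi)|\,\|E_\xi\|_{\rm op},\qquad E_\xi=(e^{i\xi\alpha y})_{\alpha,y\in[M]}.
$$

Put $s=M|\xi|$. Oddness of $\chi$ and the geometric sum formula give $|\hat\chi(\xi)|=O(M\min\{s,1/s\})$.

The large sieve inequality (Montgomery and Vaughan, 1973) states that if the points $x_r$ are $\delta$-separated modulo $2\pi$, then the matrix $(e^{ix_ry})_{r,\,y\in[M]}$ has squared norm at most $M+2\pi/\delta$. Split the values of $\alpha$ into at most $1+s/\pi$ groups, each of at most $\lceil\pi/|\xi|\rceil$ consecutive integers. Within a group the points $\xi\alpha$ are $|\xi|$-separated. Hence

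$$
\|E_\xi\|_{\rm op}^2\le(1+s/\pi)(M+2\pi M/s)=O\big(M(1+s)^2/s\big).
$$

Since $\min\{s,1/s\}(1+s)/\sqrt s\le2$, the required bound follows. ∎

## E Proof of Theorem 3

Since $|f|\le1$, the kernel $\mathbf 1[x=x']$ gives $\kappa(f)\le\sqrt{2d^T}$. If $F$ approximates $f$ within $\varepsilon<\varepsilon_0$, then $(F-\vartheta)/(\varepsilon_0-\varepsilon)$ satisfies the hypothesis of (i). So it remains to prove (i). We use two letters, $a$ and $b$.

**Step 1: a limiting system.** Let $R$ be a large constant to be fixed later, and let $\theta=(\mu,\omega)$ be near zero. Set

$$
v=\frac R{\rho'(0)},\qquad w(a)=\frac\omega R,\qquad w(b)=-1,
$$

$$
u(a)=4+\mu-\omega-v\rho(0),\qquad u(b)=2\ln R-v\rho(0).
$$

From now on, $c$ denotes $R$ times the state. On compact sets, $v(\rho(c/R)-\rho(0))=c+O(1/R)$, together with all derivatives. As $R\to\infty$, the action of the letter $a$ therefore converges to

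$$
g(c;\theta)=\omega+(c-\omega)\,\sigma(4+\mu+c-\omega).
$$

The letter $b$ acts by $c\mapsto c-R^{-1}(e^{-c}+O(1/R))$. This is an Euler step for $\dot c=-e^{-c}$, with error $O(R^{-2})$. Convergence of Euler's method, applied also to the variational equations, shows that the action of $b^{\lfloor\tau R\rfloor}$ converges to

$$
\Phi_\tau(c)=\ln(e^c-\tau).
$$

Thus every finite composition of $g$ and maps $\Phi_\tau$ with $\tau\ge0$ is a limit of actions of words. The convergence holds with all derivatives on compact subsets of the domain.

For a state depending on $\theta$, call its value and gradient at $\theta=0$ its *jet* $(c,J)\in\mathbb R\times\mathbb R^2$. A map $G(c;\theta)$ acts on jets by

$$
\hat G(c,J)=\big(G,\ G_cJ+\nabla_\theta G\big)\big|_{\theta=0}.
$$

This action respects composition, and its Jacobian determinant is $G_c^3$.

We record two facts at $\theta=0$.

- On $[-3,0]$, the derivative $g_c=\sigma(4+c)\,[1+c(1-\sigma(4+c))]$ lies in $(0,\sigma(4)]$. Hence the iterates of $\hat g$ send every jet with $c\in[-3,0]$ towards $Y_0=(0,(0,1))$, the jet of the state $\omega$.
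- We have $g(-4)=-2$ and $g_c(-4)=-1/2$. For $\tau_*=e^{-2}-e^{-4}$, the second iterate of $g\circ\Phi_{\tau_*}$ therefore fixes $-2$, with derivative $e^4/4>2$.

**Step 2: three flow times control the jet.** Let

$$
E_\tau=\Phi_{\tau_3}\circ g\circ\Phi_{\tau_2}\circ g\circ\Phi_{\tau_1}.
$$

We find a positive $\tau$ at which the map $\tau\mapsto\hat E_\tau(Y_0)$ has invertible derivative and first coordinate $-2$.

Start from the state $\omega$, and let $p_1,p_2,p_3$ be the states after the three flows. In the coordinate $e^c$, the flows are translations. In the same coordinate, $g$ has derivative $r(c-\omega,\mu)$, where

$$
r(z,\mu)=\big[\sigma(4+\mu+z)+z\sigma'(4+\mu+z)\big]\,e^{(\sigma(4+\mu+z)-1)z}.
$$

So the derivatives $m_i=\partial p_3/\partial\tau_i$ satisfy

$$
m_3=-e^{-p_3},\qquad m_2=m_3\,r(p_2-\omega,\mu),\qquad m_1=m_2\,r(p_1-\omega,\mu).
$$

They are nonzero for small $\tau_1,\tau_2$. The columns of the Jacobian are $m_i(1,\nabla_\theta\ln|m_i|)$. They are independent exactly when the two gradients $\nabla_\theta\ln r(p_i-\omega,\mu)$, for $i=1,2$, are independent.

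First take $\tau_1=0$. Then $p_1=\omega$ and the first gradient is $(1-\sigma(4),0)$. Also $p_2-\omega=\ln(1-\tau_2e^{-\omega})$, whose $\omega$-derivative is nonzero when $\tau_2>0$. Direct differentiation gives $\partial_z\ln r(0,0)=1-\sigma(4)\ne0$. For small $\tau_2>0$, the second gradient thus has a nonzero second coordinate.

Independence persists for small $\tau_1>0$ and does not involve $\tau_3$. Choose $\tau_3>0$ so that $p_3=-2$ at $\theta=0$, and put $Y_*=\hat E_\tau(Y_0)$.

**Step 3: finitely many words cover a ball of jets.** We use the inverse function theorem in its stable form. If a map has invertible derivative at a point, then every sufficiently $C^1$-close map covers a fixed neighborhood of the image point.

This gives a compact neighborhood $\mathcal T$ of $\tau$ and a closed ball $\mathcal B$ about $Y_*$, of radius $r_0\le1/2$, such that

$$
\mathcal B\subset\{\hat E_{\tau'}(Y):\tau'\in\mathcal T\}
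$$

for every $Y$ close enough to $Y_0$. Let $I=[-2-2r_0,-2+2r_0]$. Choose $k$ so large that $\hat g^k(Y_*)$ is close enough to $Y_0$, and that each $G=E_{\tau'}\circ g^k$ with $\tau'\in\mathcal T$ satisfies $0<G_c\le1/4$ on $I$ at $\theta=0$.

Every $Y\in\mathcal B$ then equals $\hat G(Y_*)$ for one of these maps. That map sends $I$ into its interior. Moreover, $\hat G(\mathcal B)$ contains a neighborhood of $Y$, stably under $C^1$ perturbation of $\hat G$. Finitely many of these neighborhoods cover $\mathcal B$.

Now fix $R$ large and replace the limiting maps by words. On a small closed disc of parameters about $\theta=0$, which is our compact set of weights, we obtain the following.

1. There is a finite set $\mathcal W$ of words, each mapping $I$ into $I$ with $|G_c|\le1/2$.
2. Their actions on jets satisfy $\mathcal B\subset\bigcup_{G\in\mathcal W}\hat G(\mathcal B)$.
3. A word $W_*$ has a fixed point $c_*(\theta)$, smooth in $\theta$, with $|c_*(0)+2|<r_0/2$. Its multiplier at $\theta=0$ is some $\gamma>2$.
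4. A power of $b$ sends the initial state $0$ into $I$.

Item 3 follows from Step 1 and the implicit function theorem. Item 4 follows from $\Phi_{1-e^{-2}}(0)=-2$.

**Step 4: prescribing a jet to exponential accuracy.** Given $Y^{(0)}\in\mathcal B$, use item 2 repeatedly to write $Y^{(i-1)}=\hat G_i(Y^{(i)})$ with $Y^{(i)}\in\mathcal B$, for $i\le t$. Feed the unit the word of item 4, followed by $G_t,\dots,G_1$.

Compare its jets with $Y^{(t)},\dots,Y^{(0)}$. The error in the value at least halves at each step. The error in the gradient is at most half its previous size plus a constant times the error in the value. The final jet is therefore within $O(t2^{-t})$ of $Y^{(0)}$.

The first $\theta$-derivatives of the state, and then the second, obey recurrences of the form $X\mapsto G_cX+O(1)$. By item 1 they are bounded on the disc, uniformly in $t$.

**Step 5: encoding Lemma 1.** By item 3, we can choose independent vectors $\mathbf e_1,\mathbf e_2\in\mathbb R^2$ such that

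$$
\big(c_*(0)+s,\ \nabla c_*(0)+\mathbf e_1+\eta\,\mathbf e_2\big)\in\mathcal B
$$

for all small $|s|$ and all $\eta\in[0,1]$.

Let $M$ be large and $\delta=M^{-4}$. To the row $(\alpha,\beta)$ assign the parameter with $\mathbf e_1\cdot\theta=\delta\beta$ and $\mathbf e_2\cdot\theta=\delta M\alpha$. Then $|\theta|=O(M^{-2})$. To the column $(y,z)$ assign the string of Step 4 for $s=-\delta z$, $\eta=y/M$ and $t=\lceil5\log_2M\rceil$.

By Taylor's theorem, the resulting state differs from $c_*(\theta)$ by

$$
D_0=\delta(\alpha y+\beta-z)+O(\delta).
$$

On the two bands of Lemma 1, $D_0$ has the sign of $\Delta$, and $\delta M/2\le|D_0|\le3\delta M$.

Fix a small $\zeta>0$. Append $j$ copies of $W_*$, where $j=O(\log M)$ is largest with $\gamma^j\delta M\le\zeta$. The successive displacements from $c_*(\theta)$ satisfy

$$
D_{i+1}=\gamma D_i\big(1+O(|\theta|+|D_i|)\big).
$$

As long as $|D_i|\le2\gamma^i|D_0|$, the relative errors sum to $O(jM^{-2}+\zeta)$. For small $\zeta$ and large $M$, induction thus gives $D_i/(\gamma^iD_0)\in[1/2,2]$ for all $i\le j$. In particular, $D_j$ has the sign of $\Delta$ and $|D_j|\ge\zeta/(4\gamma)$.

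Finally, $c_*(\theta)=c_*(0)+O(M^{-2})$. Undo the rescaling, and put $\vartheta=c_*(0)/R$ and $\varepsilon_0=\zeta/(8\gamma R)$. The output is at least $\vartheta+\varepsilon_0$ on the positive band and at most $\vartheta-\varepsilon_0$ on the negative band. All strings have length $O(\log M)$, so we may take $M=2^{\Omega(T)}$. Lemma 1 proves (i). ∎

## F Proof of Theorem 4

**Upper bound.** All states lie in $[-1,1]$, and there are $3k^2$ parameters. Suppose the parameter derivatives of orders $1\le r\le3k^2$ at one iteration are bounded by $D^r$, where $D\ge1$. By the chain rule and the degree bound, those at the next iteration are bounded by $(CD)^r$ for a constant $C$. After $L$ iterations they are $2^{O(L)}$, and (5) applies.

**Lower bound.** Let $\gamma=5/4$ and let $M$ be the largest power of two not exceeding $\gamma^{L/2}$. Fix a small $\zeta>0$ and put $\eta=8M\zeta\gamma^{1-L}=O(\gamma^{-L/2})$. We use five coordinates and set any others to zero.

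For a column $(y,z)$ of Lemma 1, take the path $0,1,\dots,L$ rooted at $0$. Node $i$ has features $(y_i,z_i,\mathbf 1[i=0],0,0)$, where the bits satisfy

$$
\sum_i2^{-i}y_i=\frac yM,\qquad\sum_i2^{-i}z_i=\frac{z+4M^2}{8M^2}.
$$

For large $L$ the path has room for these expansions. For a row $(\alpha,\beta)$, define the following linear function of the features:

$$
s_i=\eta\Big(\frac\alpha{8M}\,y_i-z_i+\frac{\beta+4M^2}{8M^2}\mathbf 1[i=0]\Big).
$$

Then $|s_i|\le\eta$ and $\sum_i2^{-i}s_i=\eta\Delta/(8M^2)$.

Call the fourth and fifth coordinates $X$ and $Z$, with $Z$ the output. In $\mathbf U_1$, let row $X$ compute $s_i$, let row $Z$ compute $\gamma Z+X$, and let the other rows vanish. The only nonzero entries of $\mathbf U_2$ and $\mathbf V$ are at position $(X,X)$, and equal $1/2$ and $1$ respectively.

The first three coordinates vanish after one iteration. With $\mathbf A$ the adjacency matrix, (3) gives $X^{(1)}=\tanh s$, $Z^{(1)}=0$, and, for $l\ge2$,

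$$
X^{(l)}=\tanh\big(\tfrac12\mathbf A\tanh X^{(l-1)}\big),\qquad Z^{(l)}=\tanh\big(\gamma Z^{(l-1)}+X^{(l-1)}\big).
$$

Let bars denote the same recurrences with tanh replaced by the identity. At the root,

$$
\bar Z_0^{(l)}=\gamma^{l-2}\sum_{r=0}^{l-2}\big((\tfrac25\mathbf A)^rs\big)_0.
$$

These walks do not reach the far end, so we may extend the path to a half-line, with $s$ extended by zero. There, row $0$ of $(\mathbf I-\frac25\mathbf A)^{-1}$ is $(\frac54\,2^{-i})_{i\ge0}$, and $\|\frac25\mathbf A\|_{\infty\to\infty}=\frac45$. Bounding the tail of the geometric series gives

$$
\big|\bar Z_0^{(l)}-\gamma^{l-L}\zeta\Delta/M\big|\le4\eta.\tag{10}
$$

Since tanh is 1-Lipschitz and $|\tanh t-t|\le|t|^3$, we have $\|X^{(l)}-\bar X^{(l)}\|_\infty\le2l\eta^3$. The errors $E_l=|Z_0^{(l)}-\bar Z_0^{(l)}|$ consequently satisfy

$$
E_l\le\gamma E_{l-1}+2l\eta^3+|\bar Z_0^{(l)}|^3.
$$

When $|\Delta|\le2M$, summing this recurrence and using (10) gives $E_L=O(\zeta^3)+O(\gamma^L\eta^3)=O(\zeta^3)+o(1)$.

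For small $\zeta$ and large $L$, the output on the two bands thus has the sign of $\Delta$ and magnitude at least $\zeta/2$. Put $\varepsilon_1=\zeta/2$. For $\varepsilon<\varepsilon_1$, Lemma 1 gives $\kappa_\varepsilon(f)=\Omega(\sqrt M)=2^{\Omega(L)}$. ∎
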